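# Tensor-Product Chebyshev Approximation of Functions with a Nondegenerate Real Singularity: Exact Reduction to One Line for Large Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best uniform approximation on a cube by tensor-product polynomials is a linear semi-infinite program. Its value is at least the largest univariate approximation error on a line parallel to an axis. We prove that the two numbers coincide for all sufficiently large equal degrees if the function is analytic and its nearest singularity is a single, real, nondegenerate point of algebraic or logarithmic type. If every coordinate direction has such a singularity, the degrees may tend to infinity independently. The ratio of the two numbers then tends to one, and for large degrees they coincide whenever one direction dominates the others by a fixed factor greater than one. This factor cannot be omitted. In these cases of equality, we determine the dimension of the solution set and the active points. We apply the results to some standard test problems and to the multivariate Runge function.

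**Key Words.** Semi-infinite programming, multivariate Chebyshev approximation, singular problems, discretization, tensor-product polynomials.

## 1. Introduction

We let $I:=[-1,1]$ and $B:=I^s$, $s\ge2$, and we let $r$ be a real continuous function on $B$. For $t=(t_1,\dots,t_s)$, we denote by $\Pi_t$ the space of polynomials of degree at most $t_j$ in $x_j$. With each closed set $D\subseteq B$, we associate the problem

$$P[D]:\quad \text{Minimize } \|r-p\|_D:=\max_{x\in D}|r(x)-p(x)| \text{ over all } p\in\Pi_t .$$

We write $\mu(D)$ for its value and $S(D)$ for its solution set. $P[B]$ is equivalent to a linear semi-infinite program in $n:=\dim\Pi_t+1$ unknowns. A point $x$ is called active for $p\in S(B)$ if $|r(x)-p(x)|=\mu(B)$.

For a given direction $i$, we write $x=(\xi,y)$, where $\xi=x_i$ and where $y\in Y:=I^{s-1}$ collects the other variables. We set

$$e_m(y):=\min_{\deg p\le m}\|r(\cdot,y)-p\|_I,\qquad \mu_i(m):=\max_{y\in Y}e_m(y), \tag{1}$$

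and abbreviate $\mu_i:=\mu_i(t_i)$. Restriction to a line gives

$$\mu(B)\ge\max_i\mu_i . \tag{2}$$

This bound uses one line only and disregards the errors in all other directions. We ask when it is nevertheless an equality.

The question is suggested by the computations of Reemtsen (Ref. 1) for test problems of Watson (Ref. 2). For $r=1/(x_1+2x_2+4)$ and $t=(2,2)$, Table 4 of Ref. 1 gives the value $5.835897\times10^{-2}$ on a grid of 591361 points. The four grid points with

$$x_1=-1,\qquad x_2\in\{-1,\ -265/384,\ 119/384,\ 1\}$$

already yield the value $12614/216145=5.835897\ldots\times10^{-2}$. Reemtsen suspects that this problem and its companions are singular, i.e., that their solutions have fewer than $n$ active constraints, and he points out the lack of a criterion for this. For singular problems in general, see Refs. 3 and 4.

The known results on the gap in (2) are inequalities and convergence rates. For $s=2$, Bernstein (Ref. 5) proved

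$$\mu(B)\le C\log(2+\min\{t_1,t_2\})\,(\mu_1+\mu_2),$$

and Temlyakov (Ref. 6) showed in the periodic setting that the logarithm is needed in general. For analytic $r$, the geometric rate of decay of $\mu(B)$ is known; see Trefethen (Ref. 7) and Bos and Levenberg (Ref. 8). Exact values have been found mainly for monomials and for functions with separated variables (Refs. 9–11). We are not aware of an earlier result giving equality in (2), even asymptotically, for a general class of analytic functions.

In Section 2, we state our assumptions and construct two univariate linear approximation operators. The first is optimal on the worst line. The second is nearly optimal and has no error at prescribed points. In Section 3, we show that their tensor product solves $P[B]$ and gives equality in (2), provided that one direction dominates and the degrees are large. We also show that, for ridge functions, a tie between two directions destroys equality. In Section 4, we draw the consequences for the solution set and for discretization, and we give examples. We obtain no explicit bound on the required degree, so the small degrees tabulated in Ref. 1 are not covered by our reduction theorems.

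## 2. Approximation along Lines

In this section, a direction $i$ is fixed. For real $a$ with $|a|>1$, we let $\mathcal E(a)\subset\mathbb C$ be the closed region bounded by the ellipse through $a$ with foci $\pm1$. We call the direction admissible if the following three assumptions hold.

**Assumption A1.** There are a real $a_0$ with $|a_0|>1$ and a point $y^0\in Y$ such that $r$ extends holomorphically to an open set containing $(\mathcal E(a_0)\times Y)\setminus\{(a_0,y^0)\}$.

**Assumption A2.** At the points of that set which are close to $(a_0,y^0)$, we have

$$r=g\cdot(1-\xi/a(y))^\gamma+\tilde g,\quad \gamma\in\mathbb R\setminus\mathbb N_0,\qquad\text{or}\qquad r=g\cdot\log(1-\xi/a(y))+\tilde g .$$

Here $a$ is holomorphic near $y^0$ with $a(y^0)=a_0$, and $g,\tilde g$ are holomorphic near $(a_0,y^0)$ with $g(a_0,y^0)\ne0$. All three are real for real arguments, and principal branches are meant. In the logarithmic case, we set $\gamma:=0$.

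**Assumption A3.** On $Y$, the function $|a|$ has a nondegenerate local minimum at $y^0$. That is, with $F:=\{j\mid |y^0_j|<1\}$, we have $y_j^0\,\partial_j|a|(y^0)<0$ for $j\notin F$, while in the variables $y_j$, $j\in F$, the gradient of $|a|$ at $y^0$ vanishes and the Hessian is positive definite.

We define $q(y)$ by $a=(q+1/q)/2$ and $|q|<1$, and we set $q_0:=q(y^0)$. Then $\log|q|$ has a nondegenerate local maximum at $y^0$ in the corresponding sense. We write

$$r=\sum_{k\ge0}c_k(y)T_k(\xi)=\sum_{k\in\mathbb N_0^s}\hat r(k)\,T_{k_1}(x_1)\cdots T_{k_s}(x_s)$$

for the Chebyshev expansions of $r$. The letter $C$ denotes constants which are independent of the degrees and of $x$.

**Lemma 2.1.** For an admissible direction, the following holds:

(a) There are a complex neighborhood $V$ of $y^0$ and a holomorphic function $H$ without zeros such that, uniformly on $V$,
$$c_k(y)=k^{-\gamma-1}q(y)^k\,(H(y)+o(1)).$$

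(b) Each closed set $Y'\subseteq Y\setminus\{y^0\}$ has a complex neighborhood on which $|c_k(y)|\le C\bar q^{\,k}$ with some $0<\bar q<|q_0|$.

(c) There is a $K>0$ such that, for each sufficiently small $\lambda>0$,
$$|\hat r(k)|\le C(\lambda)\,|q_0|^{k_i}\exp\Big(K\lambda^2k_i-\lambda\sum_{j\ne i}k_j\Big).$$

**Proof.** For $k\ge1$, the number $c_k(y)/2$ is the $k$th Laurent coefficient of $r((\zeta+1/\zeta)/2,y)$ on $|\zeta|=1$. In the situation of (b), A1 allows us to move the contour to a circle of radius greater than $1/|q_0|$. This proves (b).

For (a), we use Darboux's method (see, e.g., Ref. 12). With $\xi=(\zeta+1/\zeta)/2$ and $q=q(y)$, we have

$$1-\xi/a(y)=(1-q\zeta)(1-q/\zeta)/(1+q^2).$$

We use A2 in a small disk around $1/q_0$, and A1 together with compactness outside this disk. It follows that, for complex $y$ near $y^0$, our function is holomorphic on $1\le|\zeta|\le1/|q|$ except at $\zeta=1/q$. There, up to a holomorphic summand, it has an expansion $\sum_{l\ge0}H_l(y)(1-q\zeta)^{\gamma+l}$ with $H_0(y^0)\ne0$.

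After subtraction of finitely many terms, the remainder has more than $|\gamma|+1$ continuous derivatives on $|\zeta|=1/|q|$, bounded uniformly in $y$. Its coefficients are therefore $o(k^{-\gamma-1}|q|^k)$. The binomial series gives the same bound for the subtracted terms with $l\ge1$, and it gives (a) with $H=2H_0/\Gamma(-\gamma)$. In the logarithmic case, the terms are $H_l(y)(1-q\zeta)^l\log(1-q\zeta)$, and $H=-2H_0$.

For (c), let $y_j=\cos(\psi_j+\mathrm i\lambda_j)$ with real $\psi_j$ and $-\lambda\le\lambda_j\le\lambda$, and let $y'_j:=\cos\psi_j$. The real part of $y-y'$ is $O(\lambda^2)$, and its imaginary part is $O(\lambda)$. Since $\log(q/q_0)$ is real for real arguments, we obtain

$$|q(y)|\le|q(y')|e^{C\lambda^2}\le|q_0|e^{C\lambda^2}$$

if $y'$ lies in a fixed small neighborhood of $y^0$. For all other $y'$, (b) applies. Hence $|c_k(y)|\le C(\lambda)|q_0|^ke^{K\lambda^2k}$ for all such $y$, and Cauchy's estimate in the variables $e^{\mathrm i\psi_j}$ yields (c). □

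We now fix any $R$ with $1<R<1/|q_0|$. We let $W$ be the Banach algebra of all series $f=\sum_{l\in\mathbb Z}f_l\zeta^l$ with real coefficients and

$$\|f\|:=\sum_l|f_l|R^{|l|}<\infty .$$

We set $f^+:=\sum_{l\ge1}f_l\zeta^l$ and $W^+:=\{f^+\mid f\in W\}$. For a given degree $m$ and a function $\varphi=\sum\varphi_kT_k$ with $\sum|\varphi_k|R^k<\infty$, we call

$$\tau\varphi:=\sum_{l\ge1}\varphi_{m+l}\,\zeta^l\in W^+$$

the tail of $\varphi$. The difference between $\varphi$ and its best approximation of degree $m$ depends only on $z=\tau\varphi$. We denote it by $u(z)\in C(I)$ and note that $u(\beta z)=\beta u(z)$ for $\beta\in\mathbb R$.

Conversely, each $f\in W$ defines a function $[f]$ on $I$ by

$$[f](\cos\theta):=\operatorname{Re}\big(e^{\mathrm im\theta}f(e^{\mathrm i\theta})\big)=\sum_l f_l\cos(m+l)\theta .$$

It satisfies $\|[f]\|_I\le\|f\|$ and

$$\tau[f]=\sum_{l\ge1}(f_l+f_{-2m-l})\zeta^l,\qquad \|\tau[f]-f^+\|\le R^{-2m}\|f\|. \tag{3}$$

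We finally need the Blaschke factor

$$b:=\frac{\zeta-q_0}{1-q_0\zeta},\qquad b^+=b+q_0=\frac{(1-q_0^2)\zeta}{1-q_0\zeta}.$$

**Lemma 2.2.** There is an open ball $U\subset W^+$ around $b^+$ such that, for all large $m$, the mappings $z\mapsto u(z)$ and $z\mapsto\log\|u(z)\|_I$ are twice continuously differentiable on $U$. They are bounded, together with these derivatives, uniformly in $m$. For $z\in U$, the function $|u(z)|$ attains its maximum at exactly $m+2$ points. Moreover, $\|u(b^+)\|_I=1$.

**Proof.** Let $W^0:=\{v\in W\mid v_{-l}=-v_l,\ l\ge1\}$, and define

$$\Phi_m:W^0\to W^+,\qquad \Phi_m(v):=\tau[be^v].$$

By (3), we have $\Phi_m(0)=b^+$, and the second derivatives of $\Phi_m$ are bounded on the unit ball uniformly in $m$. Also by (3), $\Phi_m'(0)$ converges in operator norm to the mapping $v\mapsto(bv)^+$.

We show that this mapping is bijective. We write $v=v_0+w(\zeta)-w(1/\zeta)$ with $w\in W^+$. Since $(b\zeta^{-j})^+=q_0^{\,j}b^+$ for $j\ge0$, we have

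$$(bv)^+=bw+(v_0-w(q_0))\,b^+ .$$

Thus $(bv)^+=z$ is equivalent to

$$(\zeta-q_0)\,w/\zeta+(1-q_0^2)(v_0-w(q_0))=(1-q_0\zeta)\,z/\zeta=:f .$$

This equation has the unique solution

$$w=\zeta\,\frac{f-f(q_0)}{\zeta-q_0},\qquad v_0=w(q_0)+\frac{f(q_0)}{1-q_0^2},$$

and $w$ belongs to $W^+$ because $|q_0|<R$.

Hence the operators $\Phi_m'(0)^{-1}$ are uniformly bounded for large $m$. The inverse function theorem provides a ball $U$, independent of $m$, and inverse mappings $z\mapsto v(z)$ on $U$. They satisfy $v(b^+)=0$ and $\|v(z)\|\le1$, and their first and second derivatives are uniformly bounded.

On the unit circle, $|b|=1$ and $\operatorname{Re}v=v_0$. Therefore,

$$[be^v](\cos\theta)=e^{v_0}\cos\big(m\theta+\arg b(e^{\mathrm i\theta})+\operatorname{Im}v(e^{\mathrm i\theta})\big). \tag{4}$$

For large $m$, the phase in (4) increases strictly from $0$ to $(m+1)\pi$ on $[0,\pi]$. So the function (4) has exactly $m+2$ extreme points, with alternating signs. For $v=v(z)$, its tail is $z$. By the alternation theorem, $u(z)=[be^{v(z)}]$ and $\log\|u(z)\|_I=v_0(z)$, which proves all assertions. □

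We let $y^m\in Y$ be a point at which $e_m$ is maximal, and we set

$$\rho(y):=\sum_{j\notin F}|y_j-y^m_j|+\sum_{j\in F}(y_j-y_j^m)^2 .$$

Note that $|y-y^m|^2\le2\rho(y)$ for the Euclidean norm. We call a linear operator $N$ an error operator if $\varphi-N\varphi$ is a polynomial of degree at most $m$ for each $\varphi$ as above. By $Nr$, we mean the result of applying $N$ in the variable $\xi$.

**Lemma 2.3.** For an admissible direction, the following holds:

(a) We have $y^m\to y^0$ and
$$\mu_i(m)=(1+o(1))\,\frac{|H(y^0)|}{1-q_0^2}\,m^{-\gamma-1}|q_0|^{m+1}. \tag{5}$$
Further, $\|\tau r(\cdot,y)\|/\mu_i(m)$ is bounded on $Y$, and outside each neighborhood of $y^0$ it tends to zero uniformly and geometrically.

(b) There is a $\kappa>0$ such that, for all large $m$, we have $y^m_j=y^0_j$ for $j\notin F$, and there is an error operator $N$ with $\|N\varphi\|_I\le C\|\tau\varphi\|$ and
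$$|Nr(\xi,y)|\le\mu_i(m)\,e^{-\kappa m\rho(y)},\qquad(\xi,y)\in B. \tag{6}$$

**Proof.** Near $y^0$, we write

$$\tau r(\cdot,y)=\beta_m(y)z_m(y),\qquad \beta_m(y):=c_{m+1}(y)/(1-q_0^2).$$

We shrink $V$ so that $R\sup_V|q|<1$ and $H$ is bounded away from zero and infinity. By Lemma 2.1(a), the $l$th coefficient of $z_m(y)$ is bounded by $Cl^{|\gamma+1|}|q(y)|^{l-1}$ and converges uniformly to $(1-q_0^2)q(y)^{l-1}$. By Cauchy's estimates, the first and second derivatives of $z_m$ are bounded near $y^0$ uniformly in $m$. For $m\to\infty$ and $y\to y^0$ in $Y$, we also obtain

$$z_m(y)\to b^+,\qquad \limsup|\beta_m(y)/\beta_m(y^0)|\le1 . \tag{7}$$

Thus there is a box $Y_0$, which is a neighborhood of $y^0$ in $Y$, such that $z_m(y)\in U$ for $y\in Y_0$ and large $m$. On $Y_0$, we have

$$e_m(y)=|\beta_m(y)|\,\|u(z_m(y))\|_I. \tag{8}$$

Outside any neighborhood of $y^0$, Lemma 2.1(b) gives $e_m(y)\le\|\tau r(\cdot,y)\|\le C\bar q^{\,m}$. Hence $y^m\to y^0$. Then (7), (8), and Lemma 2.2 show that $\mu_i(m)/|\beta_m(y^0)|\to1$, and (a) follows.

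By (8) and Lemma 2.2, the first and second derivatives of $\log e_m-m\log|q|$ are uniformly bounded on $Y_0$. We shrink $Y_0$ and use A3. For some $\kappa_1>0$ and all large $m$, we get

$$y^0_j\,\partial_j\log e_m\ge\kappa_1m\quad\text{on }Y_0,\qquad j\notin F,$$

and all eigenvalues of the Hessian of $\log e_m$ in the variables $y_j$, $j\in F$, are at most $-2\kappa_1m$ there. It follows that $y^m_j=y^0_j$ for $j\notin F$, while $\partial_je_m(y^m)=0$ for $j\in F$. We move from $y$ to $y^m$, first in the variables outside $F$ and then in the others, and we find

$$e_m(y)\le\mu_i(m)\,e^{-\kappa_1m\rho(y)},\qquad y\in Y_0. \tag{9}$$

Now let $z^*:=z_m(y^m)$, and define $N\varphi:=u'(z^*)\,\tau\varphi$. Differentiating the identity $\tau u(z)=z$ coefficientwise, we see that $N$ is an error operator. Lemma 2.2 gives the bound on its norm. Homogeneity gives $u'(z^*)z^*=u(z^*)$, so that Taylor's formula takes the form

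$$\|u(z)-u'(z^*)z\|_I\le C\|z-z^*\|^2,\qquad z\in U.$$

Together with (8), this implies

$$\|Nr(\cdot,y)\|_I\le e_m(y)\,(1+C|y-y^m|^2),\qquad y\in Y_0.$$

By (9), inequality (6) holds on $Y_0$ for $\kappa\le\kappa_1/2$ and large $m$. Since $\rho$ is bounded, it holds outside $Y_0$ by (a) if $\kappa$ is small enough. □

The next lemma removes the error from prescribed points at an arbitrarily small cost.

**Lemma 2.4.** Let $\eta>0$. For all large $m$ and each nonempty set $Z\subset I$ of at most $s-1$ points, there is an error operator $\tilde N$ with

$$|\tilde N\varphi(\xi)|\le C\operatorname{dist}(\xi,Z)^2\,\|\tau\varphi\|,\qquad\xi\in I. \tag{10}$$

This holds for any $R>1$ without A1–A3. For an admissible direction and $R<1/|q_0|$, we can achieve in addition that

$$\|\tilde Nr\|_B\le(1+\eta)\,\mu_i(m). \tag{11}$$

The constant $C$ and the lower bound on $m$ may depend on $\eta$, but not on $Z$.

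**Proof.** If only (10) is required, we set $q_0:=0$ in what follows. For $0<\sigma<1$ and $M\in\mathbb N$, we consider the polynomial

$$h_0(\zeta):=\Big(\frac{1+\sigma}{2}\cdot\frac{1-\zeta}{1-\sigma\zeta}\cdot\frac{1-\sigma^M\zeta^M}{1+\sigma^M}\Big)^2 .$$

It has no zeros in $|\zeta|<1$, it has a double zero at $1$, and $|h_0|\le1$ on $|\zeta|=1$. For $\sigma\to1$ and $\sigma^M\to0$, it tends to $1$ locally uniformly in $|\zeta|<1$. We set

$$h(\zeta):=\prod_{\psi\in[0,\pi],\ \cos\psi\in Z}h_0(e^{\mathrm i\psi}\zeta)\,h_0(e^{-\mathrm i\psi}\zeta)$$

and fix $\sigma$ and $M$ such that $1/|h(q_0)|\le1+\eta/2$ for all $Z$. The polynomial $h$ has real coefficients. Since $|1-e^{\mathrm i(\theta+\psi)}|\,|1-e^{\mathrm i(\theta-\psi)}|=2|\cos\theta-\cos\psi|$, it satisfies

$$|h(e^{\pm\mathrm i\theta})|\le\min\{1,\ C\operatorname{dist}(\cos\theta,Z)^2\}. \tag{12}$$

Let $1/h=\sum_{j\ge0}\tilde h_j\zeta^j$. Cauchy's estimate on $|\zeta|=R^{-1/2}$ gives $\sum|\tilde h_j|R^{-j}\le C$ uniformly in $Z$. For $z=\tau\varphi$, we define $w\in W^+$ by

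$$w_l:=\sum_{j\ge0}\tilde h_j\,z_{l+j},\qquad l\ge1.$$

Then $\|w\|\le C\|z\|$ and $(h(1/\zeta)\,w)^+=z$. We put

$$\tilde N\varphi:=\Big[\,h(1/\zeta)\Big(w-\frac{q_0w_1}{1-q_0^2}\Big)\Big].$$

For $2m\ge\deg h$, (3) shows that $\tau\tilde N\varphi=z$. So $\tilde N$ is an error operator, and (10) follows from (12).

For $z=b^+$, we have $w=b^+/h(q_0)$ and hence $\tilde N\varphi=[h(1/\zeta)\,b]/h(q_0)$. By linearity and (12), we obtain for arbitrary $\varphi$

$$\|\tilde N\varphi\|_I\le1+\eta/2+C\|\tau\varphi-b^+\|.$$

We apply this to $r(\cdot,y)/\beta_m(y)$. By (7), the bound (11) holds for large $m$ and all $y$ in a sufficiently small fixed neighborhood of $y^0$. For the remaining $y$, it follows from (10) and Lemma 2.3(a). □

**Remark 2.1.** Several ingredients of this section are classical. Up to a factor, $[b]$ is Chebyshev's error function for $1/(a_0-\xi)$, and the factor $h$ is used as in Bernstein's weighted version of that formula (Ref. 13). On a single line, (5) goes back to Bernstein (Ref. 14). Writing error functions as real parts of functions of constant modulus is the idea of the Carathéodory–Fejér method (Ref. 15). For a fixed degree, differentiability of the best approximation was studied in Ref. 16. Here we need bounds which are uniform in the degree.

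## 3. Reduction to One Line

In this section, direction 1 is admissible, and $x=(\xi,y)$ refers to this direction. We write $y^*$ for $y^m$ with $m=t_1$, and we use the corresponding function $\rho$. We say that $P[B]$ reduces to the line $L_1:=I\times\{y^*\}$ if there are $p\in\Pi_t$ and $\delta>0$ such that

$$|r(\xi,y)-p(\xi,y)|\le\mu_1\,(1-\delta\rho(y)),\qquad(\xi,y)\in B. \tag{13}$$

By (2), this implies $\mu(B)=\mu_1$ and $p\in S(B)$.

Both reduction theorems use the same polynomial. Let $N_1$ be the operator of Lemma 2.3 for the degree $t_1$. For $j\ge2$, let $N_j$ be an operator of Lemma 2.4 for the degree $t_j$ and a set $Z_j$ containing $y_j^*$. We define

$$p(x):=\sum_k\hat r(k)\prod_{j=1}^s\,(T_{k_j}-N_jT_{k_j})(x_j). \tag{14}$$

We have $N_jT_k=0$ for $k\le t_j$ and $\|N_jT_k\|_I\le CR^{k-t_j}$ otherwise. Since $r$ is analytic on $B$, the series converges absolutely if $R$ is close to $1$, and $p\in\Pi_t$. Expansion of the product gives

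$$r-p=\sum_{\emptyset\ne J\subseteq\{1,\dots,s\}}(-1)^{|J|-1}N_Jr, \tag{15}$$

where $N_J$ applies $N_j$ in each variable $x_j$, $j\in J$. Every set $J\neq\{1\}$ in (15) contains an index $j\ge2$. For these sets, (10) implies

$$|N_Jr(x)|\le C\,|y-y^*|^2\,\Sigma_J,\qquad \Sigma_J:=\sum_{k:\ k_j>t_j\ (j\in J)}|\hat r(k)|\prod_{j\in J}R^{k_j-t_j}. \tag{16}$$

In the first theorem, the singularities in the other directions are farther away and may be of any kind.

**Theorem 3.1.** Let direction 1 be admissible, with $a_0$ as in A1. For each $j\ge2$, let $r$ extend holomorphically to a neighborhood of

$$\{x\mid x_j\in\mathcal E(a_0),\ x_l\in I\text{ for }l\ne j\}.$$

Then, for $t=(m,\dots,m)$ and all sufficiently large $m$, $P[B]$ reduces to $L_1$. In particular, $\mu(B)=\mu_1(m)$, and $\mu(B)$ has the asymptotic form (5).

**Proof.** By compactness and Cauchy's estimate, there are $\bar q<|q_0|$ and $\lambda>0$ with

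$$|\hat r(k)|\le C\bar q^{\,k_j}\exp\Big(-\lambda\sum_{l\ne j}k_l\Big),\qquad j\ge2.$$

We choose $1<R<\min\{e^\lambda,1/|q_0|\}$ and $Z_j:=\{y^*_j\}$. For $J\ne\{1\}$, we then have $\Sigma_J=O(\bar q^{\,m})$, which is $o(\mu_1)$ by (5). From (6), (15), and (16), we conclude that

$$|r-p|\le\mu_1\big(e^{-\kappa m\rho(y)}+o(1)\,\rho(y)\big).$$

Since $\rho$ is bounded, this gives (13) for large $m$. □

The next theorem needs no gap between the rates of decay. It shows that errors of the same size in different directions do not add up.

**Theorem 3.2.** Let all $s$ directions be admissible. For each $\eta>0$, there is a number $m_0$ with the following property. If $\min_jt_j\ge m_0$ and the variables are numbered such that $\mu_1\ge\mu_2\ge\dots\ge\mu_s$, then

$$\mu_1\le\mu(B)\le\max\{\mu_1,\ (1+\eta)\mu_2\}. \tag{17}$$

If in addition $\mu_1\ge(1+\eta)\mu_2$, then $P[B]$ reduces to $L_1$.

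In particular, $\mu(B)/\max_i\mu_i\to1$ for $\min_jt_j\to\infty$.

**Proof.** We may assume that $\eta<1$, and it suffices to treat one numbering. All limits refer to $\min_jt_j\to\infty$. We write $q_j$ for the number $q_0$ of direction $j$, and we set

$$\nu:=\max\{\mu_2,\mu_1/2\}.$$

We first make the degrees comparable. By (5), there is a fixed integer $Q$ such that, for large degrees, $\mu_j(t_j)\le\mu_1(t_1)$ implies $t_j\ge t_1/Q$, and such that $\mu_j(Qt_1)\le\mu_1(t_1)/2$. We replace $t_j$ by $\min\{t_j,Qt_1\}$ and keep $\nu$ unchanged. This only makes $\Pi_t$ smaller. Afterward, we have $t_i\le Q^2t_l$ for all $i,l$, and $\mu_j\le\nu$ for $j\ge2$.

Let $K$ be valid in Lemma 2.1(c) for all directions. We fix $\lambda>0$ so small that this lemma applies, that $K\lambda Q^2\le1/2$, and that $R:=e^{\lambda/2}$ satisfies $R|q_j|e^{K\lambda^2}<1$ for all $j$. For each direction $l$, let $L_l$ be a line in $B$ in that direction on which $\mu_l$ is attained. For $j\ge2$, we let $Z_j$ consist of the $x_j$-coordinates of the lines $L_l$, $l\ne j$, and we apply Lemma 2.4 with $\eta/4$.

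If $J$ contains two distinct indices $i$ and $l$, then Lemma 2.1(c) and (5) give

$$\Sigma_J\le C|q_i|^{t_i}e^{K\lambda^2t_i-\lambda t_l}\le C|q_i|^{t_i}e^{-\lambda t_l/2}=o(\nu).$$

By (15) and (16), we therefore have

$$|r-p|\le\sum_{j=1}^s|N_jr|+o(\nu)\,|y-y^*|^2. \tag{18}$$

For $j\ge2$, Lemmas 2.3(a) and 2.4 provide a constant $C_1$ such that

$$|N_jr(x)|\le(1+\eta/4)\,\nu,\qquad |N_jr(x)|\le C_1\nu\operatorname{dist}(x,L_l)^2,\quad l\ne j. \tag{19}$$

We fix $\epsilon>0$ with $sC_1\epsilon^2\le\eta/4$. By Lemma 2.3(a), we have for every $j\ge1$

$$N_jr(x)=o(\nu)\quad\text{uniformly for }\operatorname{dist}(x,L_j)\ge\epsilon. \tag{20}$$

Suppose first that $|y-y^*|\ge\epsilon$, so that $N_1r(x)=o(\nu)$. If $x$ lies within distance $\epsilon$ of a line $L_l$, $l\ge2$, we use the first bound in (19) for $j=l$ and the second one for the other $j\ge2$. Otherwise, we use (20) for all $j$. In both cases, (18) yields

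$$|r(x)-p(x)|\le(1+\eta/2+o(1))\,\nu. \tag{21}$$

Suppose next that $|y-y^*|<\epsilon$. From (6), (18), and (19) with $l=1$, we get for large degrees

$$|r(x)-p(x)|\le\mu_1\big(e^{-\kappa t_1\rho(y)}+sC_1|y-y^*|^2\big).$$

Let $\omega:=\min\{1,\kappa t_1\rho(y)\}$. The first term in parentheses is at most $1-\omega/2$. The second is at most $\min\{1/4,\,2sC_1\rho(y)\}$, and hence at most $\omega/4$ for large $t_1$. Thus,

$$|r(x)-p(x)|\le\mu_1(1-\omega/4). \tag{22}$$

Since $(1+\eta)\mu_1/2<\mu_1$, (21) and (22) prove (17). If $\mu_1\ge(1+\eta)\mu_2$, the right-hand side of (21) is strictly less than $\mu_1$ for large degrees, and (13) follows. □

One cannot set $\eta=0$ in (17). This is a consequence of the following theorem, which holds for all degrees.

**Theorem 3.3.** Let $r(x)=\phi(\alpha_1x_1+\dots+\alpha_sx_s)$ with $\alpha_j>0$. Let $\phi^{(t_1+1)}$ and $\phi^{(t_2+1)}$ be continuous and without zeros on the range of the argument. Suppose that the univariate errors on the two edges through $(1,\dots,1)$ in directions 1 and 2 have the same value $\bar\mu$. Then $\mu(B)>\bar\mu$.

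**Proof.** By restriction to a face, we may assume that $s=2$. Suppose that $e:=r-p$ satisfies $\|e\|_B\le\bar\mu$ for some $p\in\Pi_t$. Then $e$ is the optimal error function on both edges.

By Rolle's theorem, $\partial_1e(\cdot,1)$ has at most $t_1$ zeros in $I$. The $t_1+2$ alternation points of $e(\cdot,1)$ therefore have the form

$$1=\xi_0>\xi_1>\dots>\xi_{t_1+1}=-1,$$

and $\partial_1e(\cdot,1)$ vanishes at the interior ones, but not at $-1$. After a change of sign, we have $e(\xi_l,1)=(-1)^l\bar\mu$. Since these are extreme points of $e$ on $B$, it follows that

$$(-1)^l\partial_2e(\xi_l,1)\ge0\quad\text{for all }l,\qquad(-1)^{t_1+1}\partial_1e(-1,1)<0.$$

Consider $v:=\alpha_1\partial_2e-\alpha_2\partial_1e$. We have just shown that $(-1)^lv(\xi_l,1)\ge0$ for $l\ge1$, with strict inequality for $l=t_1+1$. The contribution of $r$ to $v$ cancels, so that $v\in\Pi_t$. Hence the divided difference of $v(\cdot,1)$ at the points $\xi_l$ vanishes:

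$$\sum_l(-1)^lw_l\,v(\xi_l,1)=0,\qquad\text{with weights } w_l>0.$$

This forces $v(1,1)<0$. Exchanging the two variables replaces $v$ by $-v$ and preserves the normalization $e(1,1)=\bar\mu$. So also $v(1,1)>0$, which is a contradiction. □

**Remark 3.1.** It is essential in Theorems 3.1 and 3.2 that the singularity moves with $y$. For $r=1/(2-x_1)+1/(3-x_2)$, one has $\mu(B)=\mu_1+\mu_2$ for all $t$ (cf. Ref. 9). The lower bound follows because, if $\sigma_j^+-\sigma_j^-$ are the univariate extremal measures, then $\sigma_1^+\otimes\sigma_2^+-\sigma_1^-\otimes\sigma_2^-$ annihilates $\Pi_t$.

## 4. Application to the Semi-Infinite Program and Its Discretization

We now describe the solution set and the discrete problems. Here $F$ is the index set of A3 for direction 1, so that $F=\emptyset$ means that $L_1$ is an edge of $B$.

**Theorem 4.1.** Let $P[B]$ reduce to $L_1$ as in Theorem 3.1 or 3.2, with all degrees sufficiently large. Then the following holds:

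(a) $\dim S(B)=\dim\Pi_t-(|F|+1)(t_1+1)$.

(b) Each solution in the relative interior of $S(B)$ has exactly $t_1+2$ active points. They lie on $L_1$ and are active for all solutions.

(c) If $F=\emptyset$, there is an $h>0$, depending on $t$, with the following property. Let $G=X\times Y'$ be a grid in $B$ such that $y^*\in Y'$ and each point of $I$ lies within distance $h$ of $X$. Then
$$\mu(G)=\mu(G\cap L_1),\qquad\dim S(G)\ge\dim S(B).$$

**Proof.** On $L_1$, every solution coincides with the unique univariate best approximation. By Lemma 2.2, it has exactly $t_1+2$ active points $(\xi_l,y^*)$ there. For $j\in F$, the derivative $\partial_j$ of its error vanishes at these points. This determines the derivative $\partial_j$ of the solution on all of $L_1$.

Hence differences of solutions belong to the subspace $\mathcal L\subset\Pi_t$ of polynomials which vanish on $L_1$ together with their derivatives $\partial_j$, $j\in F$. Its codimension is $(|F|+1)(t_1+1)$. Conversely, each element of $\mathcal L$ is $O(\rho(y))$ by Taylor's formula. So (13) remains valid, with $\delta/2$ in place of $\delta$, if a sufficiently small element of $\mathcal L$ is added to $p$. This proves (a).

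The solution $p$ of (13) has no active points outside $L_1$. Each point of the relative interior of $S(B)$ is a convex combination of $p$, with positive weight, and another solution. This proves (b).

For (c), we set $e:=r-p$ and $\sigma_l:=\operatorname{sign}e(\xi_l,y^*)$. By (13), the derivative of $\sigma_le$ at $(\xi_l,y^*)$ in each inward coordinate direction of $Y$ is at most $-\delta\mu_1$. Each of these points therefore has a neighborhood in $B$ on which

$$\mu_1/2\le\sigma_le(\xi,y)\le\sigma_le(\xi,y^*). \tag{23}$$

Outside these neighborhoods, $|e|\le\mu_1-\epsilon$ for some $\epsilon>0$.

Let $p_X(\xi)$ be the best approximation of degree $t_1$ to $e(\cdot,y^*)$ on $X$. For $h\to0$, the polynomials $p_X$ remain bounded, and each accumulation point is a best approximation on $I$, hence zero. Thus $p_X\to0$ and $\mu(G\cap L_1)\to\mu_1$. For small $h$, we conclude that $|e-p_X|\le\mu(G\cap L_1)$ outside the neighborhoods. Inside them, (23) gives for $\xi\in X$

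$$0\le\sigma_l\big(e(\xi,y)-p_X(\xi)\big)\le\sigma_l\big(e(\xi,y^*)-p_X(\xi)\big)\le\mu(G\cap L_1).$$

So $\mu(G)=\mu(G\cap L_1)$ and $p+p_X\in S(G)$. The same argument applies, with the same $p_X$, to $\dim S(B)+1$ affinely independent solutions satisfying (13). This completes the proof of (c). □

By (b) and complementary slackness, only $t_1+2$ constraints can carry a positive multiplier, although there are $n=\prod_j(t_j+1)+1$ unknowns. In this sense, our assumptions are a criterion for singularity. The definition in Ref. 1 requires fewer than $n$ active constraints in every solution, and we make no claim about their number on the relative boundary of $S(B)$. By (c), the fine discrete problems have many solutions in the edge case, which supports the use of a selection rule as in Ref. 1.

The assumptions are easily verified for a large class of functions. Let $\Psi$ be a polynomial with nonnegative coefficients which contains all linear terms $x_j$, and let $c>\Psi(1,\dots,1)$. Then every direction is admissible for

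$$r=(c-\Psi)^\gamma,\quad\gamma\in\mathbb R\setminus\mathbb N_0,\qquad\text{and for}\qquad r=\log(c-\Psi). \tag{24}$$

To see this, we take $y^0=(1,\dots,1)$ and define $a_0>1$ by $\Psi(a_0,y^0)=c$. On $\mathcal E(a_0)\times Y$, we have $|\xi|\le a_0$, and hence $\operatorname{Re}\Psi<c$ except at $(a_0,y^0)$. This gives A1. All first derivatives of $\Psi$ are positive at that point, so the implicit function theorem gives A2 and A3 with $F=\emptyset$.

In the examples, we use Chebyshev's formula (Ref. 13): for $a>1$, the error of degree $m$ for $1/(a-\xi)$ on $I$ equals $(a-\sqrt{a^2-1})^m/(a^2-1)$.

**Example 4.1.** See Ref. 2 and Examples 4.4, 4.6, and 4.7 of Ref. 1.

Data: $r=(x_1+2x_2+4)^\gamma$ with $\gamma=-1$ or $\gamma=1/2$, and $t=(m,m)$.

Results: After reflection, $r$ has the form (24), with $a_0=2$ for the variable $x_1$ and $a_0=3/2$ for $x_2$. For all large $m$, the problem therefore reduces to the edge $x_1=-1$. The solution set has dimension $m(m+1)$, and in its relative interior there are $m+2$ active points, while $n=(m+1)^2+1$. For $\gamma=-1$ and large $m$,

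$$\mu(B)=\frac25\Big(\frac{3-\sqrt5}{2}\Big)^m .$$

Although the formula is not proved for $m=2$, its value $0.0583592\ldots$ is consistent with the grid value quoted in Section 1. The numbers of active constraints reported in Ref. 1 for $m=2$ and $m=3$ also equal $m+2$.

**Example 4.2.** See Refs. 7 and 8.

Data: $r=1/(1+\alpha_1x_1^2+\dots+\alpha_sx_s^2)$ with $\alpha_j>0$.

Results: We average over the sign changes of the variables and substitute $x_j^2=(1-x'_j)/2$. This preserves $\mu(B)$ and the $\mu_j$, and it leads to a ridge function of the form (24) with the degrees $\lfloor t_j/2\rfloor$. We obtain

$$\mu_j=\frac{\alpha_j}{2(1+\alpha_j)}\Big(\frac{\sqrt{1+\alpha_j}-1}{\sqrt{1+\alpha_j}+1}\Big)^{\lfloor t_j/2\rfloor}.$$

For large degrees, $\mu(B)$ equals the largest of these numbers whenever it exceeds the others by a fixed factor greater than one. If all $\alpha_j$ and all $t_j$ coincide, then $\mu(B)>\mu_1$ for every degree by Theorem 3.3, but $\mu(B)/\mu_1\to1$ by Theorem 3.2. Thus, beyond the known geometric rate, we obtain the asymptotic constant, and it is the same in every dimension.

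**Example 4.3.**

Data: $r=e^{x_2}/(2-x_1+x_2^2/4)$ and $t=(m,m)$.

Results: Direction 1 is admissible with $a(y)=2+y^2/4$ and $y^0=0$. The poles $\pm2\mathrm i\sqrt{2-x_1}$ in the variable $x_2$ lie outside $\mathcal E(2)$. By Theorem 3.1, the problem reduces to a line through the interior of the square for all large $m$. Then $\dim S(B)=m^2-1$ and

$$\mu(B)=\max_{y\in I}\ \frac{e^y\big(a(y)-\sqrt{a(y)^2-1}\big)^m}{a(y)^2-1}.$$

## 5. Conclusions

For analytic functions with nondegenerate real singularities of algebraic or logarithmic type, we showed that the tensor-product Chebyshev problem of large degree has exactly the value of a univariate problem, provided that one direction dominates. A solution is given by the tensor product (14) of linear operators, and only the $t_1+2$ constraints on one line determine the optimal value. If all directions are admissible, the equality always holds asymptotically, but exact ties can prevent it from holding at any finite degree.

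Three questions remain open. The first is an explicit bound on the required degree, and in particular whether the formula of Example 4.1 holds for all $m\ge2$. The second is how fast $\eta$ in (17) may decrease with the degrees. The third is what happens for entire functions, such as Example 4.5 of Ref. 1, and for general pairs of complex conjugate singularities.
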